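# ONE-BIT GROUP-SPARSE SIGNAL RECONSTRUCTION: A SHORT PROOF BY GAUSSIAN THINNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Koep, Behboodi and Mathar on one-bit group-sparse recovery. It asserts that $O(\varepsilon^{-3}(s\log(G/s)+sg))$ Gaussian sign measurements allow a convex program to recover every effectively $s$-group-sparse unit vector to accuracy $\varepsilon$. After a random selection of rows and a linear change of variables, accuracy $\varepsilon$ near a given point becomes constant accuracy for a smaller Gaussian matrix. Constant accuracy follows from one norm estimate and the parallelogram law. The proof imports only textbook inequalities, loses no logarithmic factor, and improves the failure probability.

***Index Terms*—** One-bit compressed sensing, group-sparsity, rejection sampling, hyperplane tessellations

## 1. INTRODUCTION

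One-bit compressed sensing asks how well the direction of a structured vector is determined by the signs of a few linear measurements. Koep, Behboodi and Mathar [1] study this question for vectors whose coordinates form $G$ groups of size at most $g$, of which effectively $s$ are active. Their main result [1, Thm. 3.3] is a uniform guarantee for a group version of the program of Plan and Vershynin [2], with a number of measurements proportional to $\varepsilon^{-3}$.

The difficulty lies in this exponent, which is optimal for singleton groups in high dimension [3]. The short curvature argument of Plan and Vershynin [4, Sec. 3] gives $\varepsilon^{-4}$, as does Foucart's restricted isometry analysis [5]. The proof in [1] obtains $\varepsilon^{-3}$ by quoting a tessellation theorem of Bilyk and Lacey [6], which does not hold in the generality stated (see Rem. 3.2). Oymak and Recht [7] prove a tessellation bound of order $\varepsilon^{-3}\log(1/\varepsilon)$. They count the hyperplanes separating each pair of net points, and then control the sign changes near the net through order statistics and a Gaussian comparison inequality. The more general bound in [8, Thm. 2] carries the same logarithm.

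The present note shows that the curvature argument already yields $\varepsilon^{-3}$ if it is applied, at constant accuracy, to a suitable random subset of the rows. No separating hyperplanes or sign changes have to be counted. The rows are selected by the rejection sampling rule of Diakonikolas, Kane and Stewart [9, Lem. 4.7], which is used in learning algorithms to refine an approximate halfspace (see also [10]). Our contribution is to use this rule purely within the analysis, once at each point of a net, and to combine it with [4]. We include proofs of both borrowed ingredients.

### Notation

Boldface letters stand for vectors and matrices, $\circ$ for the entrywise product, and $\angle$ for the angle between two vectors. The Euclidean unit ball and sphere of $\mathbb R^d$ are $\mathbb B^d$ and $\mathbb S^{d-1}$. The letters $c,C$, with or without subscripts, are positive absolute constants, and $\lesssim$ hides such a constant. The mean width of a bounded set is $w(\mathcal T)=\mathbb E\sup_{\mathbf v\in\mathcal T}\langle\mathbf h,\mathbf v\rangle$, where $\mathbf h$ is a standard Gaussian vector.

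## 2. SIGNAL AND ACQUISITION MODEL

Fix a partition $\mathcal I=\{\mathcal I_1,\dots,\mathcal I_G\}$ of $\{1,\dots,d\}$ into groups of size at most $g$, and an integer $1\le s\le G$. Write $\mathbf x_{\mathcal I_i}$ for the part of $\mathbf x$ in the $i$th group, and put

$$\|\mathbf x\|_{\mathcal I,1}=\sum_{i=1}^G\|\mathbf x_{\mathcal I_i}\|_2,\qquad D=s\log(G/s)+sg.$$

**Definition 2.1** (Signal sets). *The set of effectively $s$-group-sparse signals is*

$$\mathcal E_{\mathcal I,s}=\{\mathbf x\in\mathbb S^{d-1}:\|\mathbf x\|_{\mathcal I,1}\le\sqrt s\}.$$

*Its subset $\Sigma_{\mathcal I,s}$ consists of the unit vectors supported on at most $s$ groups.*

Both the signals and their normalized estimates will lie in the symmetric convex set

$$\mathcal K=\{\mathbf x\in\mathbb B^d:\|\mathbf x\|_{\mathcal I,1}\le2\sqrt s\}.$$

A signal $\mathring{\mathbf x}$ is observed through $\mathbf y=\operatorname{sgn}(\mathbf A\mathring{\mathbf x})$, with $\operatorname{sgn}(0)=1$. Throughout, $\mathbf A\in\mathbb R^{m\times d}$ is standard Gaussian, *i.e.*, it has independent $N(0,1)$ entries.

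**Definition 2.2** (Consistency). *Two vectors $\mathbf x,\mathbf z$ are consistent for a matrix $\mathbf B$ if $\mathbf B\mathbf x\circ\mathbf B\mathbf z\ge\mathbf 0$.*

Consistency is preserved when rows are deleted and when either vector is multiplied by a positive number.

## 3. GROUP-SPARSE SIGNAL RECOVERY

We use three textbook facts, in which $\mathcal T\subset\mathbb R^d$ is nonempty and bounded.

**(F1)** *Gaussian concentration* [11, Thm. 5.6]. If $f$ is 1-Lipschitz and $r\ge0$, then $\mathbb P(f(\mathbf h)>\mathbb Ef(\mathbf h)+r)\le e^{-r^2/2}$.

**(F2)** *Symmetrization and contraction* [12, Lem. 6.3 and Thm. 4.12]. For independent integrable random vectors $\mathbf b_i$, and independent uniform signs $\sigma_i$ independent of them,

$$\mathbb E\sup_{\mathbf v\in\mathcal T}\Big|\sum_{i=1}^k\big(|\langle\mathbf b_i,\mathbf v\rangle|-\mathbb E|\langle\mathbf b_i,\mathbf v\rangle|\big)\Big|\le4\,\mathbb E\sup_{\mathbf v\in\mathcal T}\Big|\sum_{i=1}^k\sigma_i\langle\mathbf b_i,\mathbf v\rangle\Big|.$$

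**(F3)** *Sudakov's inequality* [12, Thm. 3.18]. For $r>0$, there is a Euclidean $r$-net $\mathcal N\subset\mathcal T$ of $\mathcal T$ with $\log|\mathcal N|\lesssim r^{-2}w(\mathcal T)^2$.

### 3.1. Convex Programming

The main result of [1] concerns the program

$$\underset{\mathbf x}{\text{minimize}}\ \ \|\mathbf x\|_{\mathcal I,1}\quad\text{s.t.}\quad\mathbf y=\operatorname{sgn}(\mathbf A\mathbf x),\ \ \|\mathbf A\mathbf x\|_1=1.\tag{$\mathrm P_1$}$$

The group structure enters its analysis only through a standard width computation.

**Lemma 3.1.** *We have $w(\mathcal K)^2\le49D$.*

*Proof.* Let $R$ be the Euclidean norm of $\mathbf h$ restricted to its $s$ groups of largest norm. Every other group of $\mathbf h$ has norm at most $R/\sqrt s$. Hence $\langle\mathbf h,\mathbf x\rangle\le R\|\mathbf x\|_2+(R/\sqrt s)\|\mathbf x\|_{\mathcal I,1}\le3R$ on $\mathcal K$. Since $\mathbb Ee^{h_1^2/4}=\sqrt2$, Jensen's inequality and a sum over all choices of $s$ groups give

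$$e^{(\mathbb ER)^2/4}\le\mathbb Ee^{R^2/4}\le\binom Gs2^{sg/2}.$$

Thus $w(\mathcal K)^2\le36\big(s\log(eG/s)+\tfrac12sg\log2\big)\le49D$. ☐

**Definition 3.1** (Distortion). *For $\mathbf B\in\mathbb R^{k\times d}$ with $k\ge1$, and $\mathcal T\subset\mathbb B^d$, set*

$$\|\mathbf v\|_{\mathbf B}=\frac{\sqrt{\pi/2}}{k}\|\mathbf B\mathbf v\|_1,\qquad\delta(\mathbf B,\mathcal T)=\sup_{\mathbf v\in\mathcal T}\big|\|\mathbf v\|_{\mathbf B}-\|\mathbf v\|_2\big|.$$

The next lemma is the curvature argument of [4, Lem. 2.1 and Sec. 3].

**Lemma 3.2.** *Let $\mathcal T\subset\mathbb B^d$ be nonempty, symmetric and convex, and let $\mathbf B\in\mathbb R^{k\times d}$ with $k\ge1$.*

*(a) If $\mathbf B$ is standard Gaussian and $t>0$, then*

$$\mathbb P\big(\delta(\mathbf B,\mathcal T)>t\big)\le\exp\big(8w(\mathcal T)^2-kt^2/(2\pi)\big).$$

*(b) If unit vectors $\mathbf u,\mathbf v\in\mathcal T$ satisfy $\|\mathbf u+\mathbf v\|_{\mathbf B}\ge2\min\{\|\mathbf u\|_{\mathbf B},\|\mathbf v\|_{\mathbf B}\}$, then $\|\mathbf u-\mathbf v\|_2\le4\sqrt{\delta(\mathbf B,\mathcal T)}$. This applies in particular if they are consistent for $\mathbf B$.*

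*Proof.* Write $\delta=\delta(\mathbf B,\mathcal T)$ and $w=w(\mathcal T)$.

(a) The variable

$$Z=\sqrt{2k/\pi}\,\delta=k^{-1/2}\sup_{\mathbf v\in\mathcal T}\big|\|\mathbf B\mathbf v\|_1-\mathbb E\|\mathbf B\mathbf v\|_1\big|$$

is a 1-Lipschitz function of $\mathbf B$ in the Frobenius norm. If $\mathbf b_i$ are the rows of $\mathbf B$, then $k^{-1/2}\sum_i\sigma_i\mathbf b_i$ is standard Gaussian, so $\mathbb EZ\le4w$ by (F2). For $r\ge0$, (F1) gives

$$\mathbb P(Z>r)\le e^{-(r-4w)_+^2/2}\le e^{8w^2-r^2/4}.$$

Take $r=t\sqrt{2k/\pi}$.

(b) The midpoint $\mathbf q=(\mathbf u+\mathbf v)/2$ lies in $\mathcal T$, so $\|\mathbf q\|_2\ge\|\mathbf q\|_{\mathbf B}-\delta\ge1-2\delta$. By the parallelogram law,

$$\|\mathbf u-\mathbf v\|_2^2=4(1-\|\mathbf q\|_2^2)\le8(1-\|\mathbf q\|_2)\le16\delta.$$

Consistent vectors satisfy the hypothesis because for them $\|\mathbf u+\mathbf v\|_{\mathbf B}=\|\mathbf u\|_{\mathbf B}+\|\mathbf v\|_{\mathbf B}$. ☐

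Applied directly to $\mathbf A$, this lemma needs distortion of order $\varepsilon^2$, and hence of order $\varepsilon^{-4}D$ rows. Instead, we magnify a neighborhood of a point by a factor of order $1/\varepsilon$. Constant distortion then suffices, and this costs of order $\varepsilon^{-2}D$ rows. A fraction of order $\varepsilon$ of the rows can be selected so as to be exactly standard Gaussian in the new coordinates. This accounts for the exponent $3$, and the next lemma makes it precise.

**Lemma 3.3.** *Fix $\mathbf p\in\mathbb S^{d-1}$ and $\tau\in(0,1)$. With probability at least $1-\exp(8\tau^{-2}w(\mathcal K)^2-c_1\tau m)$, all unit vectors $\mathbf x,\mathbf z\in\mathcal K$ that are consistent for $\mathbf A$ satisfy*

$$\|\mathbf x-\mathbf p\|_2\le\tau/2\quad\Longrightarrow\quad\|\mathbf z-\mathbf p\|_2\le2\tau.$$

*Proof.* Let $\mathbf M=\mathbf p\mathbf p^\top+\tau^{-1}(\mathbf I-\mathbf p\mathbf p^\top)$. This map fixes $\mathbf p$ and stretches $\mathbf p^\perp$ by $1/\tau$. Put $\mathcal T=\mathbf M\mathcal K\cap\mathbb B^d$. The matrix

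$$\tau\mathbf M=\tfrac{1+\tau}2\,\mathbf I+\tfrac{1-\tau}2\,(\mathbf I-2\mathbf p\mathbf p^\top)$$

is a convex combination of orthogonal matrices, so $w(\mathcal T)\le w(\mathbf M\mathcal K)\le w(\mathcal K)/\tau$.

*Thinning.* Keep each row $\mathbf a$ of $\mathbf A$, independently, with probability $\exp(-\frac12(\tau^{-2}-1)\langle\mathbf a,\mathbf p\rangle^2)$. The product of this probability and the standard Gaussian density is

$$(2\pi)^{-d/2}\exp\big(-\tfrac12\|(\tau\mathbf M)^{-1}\mathbf a\|_2^2\big).$$

As $\det(\tau\mathbf M)=\tau$, this is $\tau$ times the density of $\tau\mathbf M\mathbf h$. The number $k$ of kept rows is therefore binomial with parameters $m$ and $\tau$. Given their indices, the kept rows form a matrix $\tau\mathbf B\mathbf M$ with $\mathbf B\in\mathbb R^{k\times d}$ standard Gaussian.

Call the outcome good if $k\ge1$ and $\delta(\mathbf B,\mathcal T)\le1/256$. By Lem. 3.2(a), the conditional probability of a bad outcome is at most $\exp(8w(\mathcal T)^2-c_0k)$, a bound that is trivially valid for $k=0$. With $c_1=1-e^{-c_0}$, we have

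$$\mathbb Ee^{-c_0k}=(1-c_1\tau)^m\le e^{-c_1\tau m}.$$

So the outcome is good with at least the stated probability.

*Geometry.* Assume a good outcome, and let $\mathbf x,\mathbf z$ be as in the statement, with $\|\mathbf x-\mathbf p\|_2\le\tau/2$. Since $\mathbf M$ does not decrease lengths, the unit vectors

$$\mathbf u=\mathbf M\mathbf x/\|\mathbf M\mathbf x\|_2,\qquad\mathbf v=\mathbf M\mathbf z/\|\mathbf M\mathbf z\|_2$$

belong to $\mathcal T$. They are consistent for $\mathbf B$, because $\tau\mathbf B\mathbf M$ consists of rows of $\mathbf A$. Lem. 3.2(b) gives $\|\mathbf u-\mathbf v\|_2\le1/4<2\sin(\pi/24)$, so $\angle(\mathbf u,\mathbf v)\le\pi/12$.

The map $\mathbf M$ preserves $\langle\cdot,\mathbf p\rangle$. On the halfspace where this is positive, it multiplies $\tan\angle(\cdot,\mathbf p)$ by $1/\tau$. Now $\langle\mathbf x,\mathbf p\rangle\ge1/2$, and the component of $\mathbf x$ in $\mathbf p^\perp$ has norm at most $\tau/2$. Therefore

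$$\angle(\mathbf x,\mathbf p)\le\arctan\tau,\qquad\angle(\mathbf u,\mathbf p)\le\frac\pi4,\qquad\angle(\mathbf v,\mathbf p)\le\frac\pi3,\qquad\angle(\mathbf z,\mathbf p)\le\arctan(\sqrt3\,\tau),$$

where each bound implies the next. Hence $\|\mathbf z-\mathbf p\|_2\le\angle(\mathbf z,\mathbf p)\le2\tau$. ☐

The conclusion of Lem. 3.3 is a property of $\mathbf A$ alone, so we may take a union bound over $\mathbf p$. This gives the main result.

**Theorem 3.1.** *Let $0<\varepsilon\le1$ and*

$$m\ge C\varepsilon^{-3}\big(s\log(G/s)+sg\big).$$

*With probability at least $1-2e^{-c\varepsilon m}$, the following holds simultaneously for all $\mathring{\mathbf x}\in\mathcal E_{\mathcal I,s}$. If $\hat{\mathbf x}$ is any minimizer of Prob. $(\mathrm P_1)$ with $\mathbf y=\operatorname{sgn}(\mathbf A\mathring{\mathbf x})$, then $\hat{\mathbf z}=\hat{\mathbf x}/\|\hat{\mathbf x}\|_2$ satisfies $\|\mathring{\mathbf x}-\hat{\mathbf z}\|_2\le\varepsilon$.*

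*Proof.* Set $\tau=\varepsilon/3$. By (F3) and Lem. 3.1, the set $\mathcal E_{\mathcal I,s}$ has a $\tau/2$-net $\mathcal N\subset\mathcal E_{\mathcal I,s}$ with $\log|\mathcal N|\lesssim\varepsilon^{-2}D$. Consider the event that $\delta(\mathbf A,\mathcal K)\le1/4$ and that the conclusion of Lem. 3.3 holds at every $\mathbf p\in\mathcal N$. By the three lemmas, it fails with probability at most

$$e^{8w(\mathcal K)^2-m/(32\pi)}+|\mathcal N|\,e^{8\tau^{-2}w(\mathcal K)^2-c_1\tau m}\le2e^{C_2\varepsilon^{-2}D-c_2\varepsilon m}.$$

For $C\ge2C_2/c_2$ and $c=c_2/2$, this is at most $2e^{-c\varepsilon m}$.

On this event $\|\mathring{\mathbf x}\|_{\mathbf A}\ge3/4$, and every $\mathbf v\in\mathbb R^d$ satisfies

$$\|\mathbf v\|_{\mathcal I,1}\le\sqrt s,\quad\|\mathbf A\mathbf v\|_1\ge\|\mathbf A\mathring{\mathbf x}\|_1\quad\Longrightarrow\quad\mathbf v/\|\mathbf v\|_2\in\mathcal K.\tag{1}$$

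Indeed, it suffices to show $\|\mathbf v\|_2\ge1/2$. Otherwise $\mathbf v\in\mathcal K$ and $\|\mathbf v\|_{\mathbf A}<1/2+1/4\le\|\mathring{\mathbf x}\|_{\mathbf A}$, a contradiction.

Since $\mathring{\mathbf x}/\|\mathbf A\mathring{\mathbf x}\|_1$ is feasible for Prob. $(\mathrm P_1)$, the vector $\mathbf v=\|\mathbf A\mathring{\mathbf x}\|_1\hat{\mathbf x}$ satisfies the hypotheses of (1). Thus $\hat{\mathbf z}\in\mathcal K$, and $\mathring{\mathbf x},\hat{\mathbf z}$ are consistent for $\mathbf A$. Choose $\mathbf p\in\mathcal N$ within $\tau/2$ of $\mathring{\mathbf x}$. Then Lem. 3.3 yields $\|\mathring{\mathbf x}-\hat{\mathbf z}\|_2\le\tau/2+2\tau\le\varepsilon$. ☐

*Remark 3.1.* Since $\varepsilon m\gtrsim D\ge s\log(G/(16s))+sg$, Thm. 3.1 contains [1, Thm. 3.3], including its probability bound. The exponent in that bound improves by a factor of order at least $\varepsilon^{-2}$. The proof is unchanged if the sign constraint is replaced by its closed version $\mathbf y\circ\mathbf A\mathbf x\ge\mathbf 0$.

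*Remark 3.2.* The result [6, Thm. 1.5], as quoted in [1, Thm. 3.2], concerns an arbitrary $\mathcal S\subset\mathbb S^{d-1}$ with covering number $N$ at radius $c\varepsilon$, where $c<1$. It asserts that $m\ge C\varepsilon^{-1}\log N$ Gaussian hyperplanes cut $\mathcal S$ into cells of diameter at most $\varepsilon$ with probability at least $1-(2N)^{-2}$.

For a counterexample, fix $\varepsilon<1$ and let $\mathcal S$ be the union of the two caps of radius $c\varepsilon$ about $\pm\mathbf e_1$. Then $N=2$, so $m$ may stay fixed as $d\to\infty$. Since $\mathbb E\operatorname{dist}(\mathbf e_1,\ker\mathbf A)^2=m/d$, with probability tending to one the kernel contains a unit vector $\mathbf x$ within $c\varepsilon/2$ of $\mathbf e_1$. The points $\pm\mathbf x\in\mathcal S$ then have equal measurements and are at distance $2$. The convention for $\operatorname{sgn}(0)$ is irrelevant here: $\mathbf A$ is surjective, so small perturbations of both points have strictly positive measurements.

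The consequence in terms of mean width that [1] needs is nevertheless true. Lem. 3.3 uses only that $\mathcal K\subset\mathbb B^d$ is symmetric and convex. Applied to $\operatorname{conv}(\mathcal S\cup-\mathcal S)$ and combined with (F3), it shows that $m\gtrsim\varepsilon^{-3}w(\mathcal S\cup-\mathcal S)^2$ hyperplanes suffice with probability at least $1-e^{-c\varepsilon m}$.

### 3.2. Correlation Maximization and Group Hard Thresholding

The two remaining guarantees in [1, Thm. 3.4 and 3.5] have exponent $4$. They need no thinning and follow from small distortion alone, in the spirit of [5]. The first estimator solves

$$\underset{\mathbf x}{\text{maximize}}\ \ \langle\mathbf y,\mathbf A\mathbf x\rangle\quad\text{s.t.}\quad\|\mathbf x\|_{\mathcal I,1}\le\sqrt s,\ \ \|\mathbf x\|_2\le1.\tag{$\mathrm P_2$}$$

The second is $\mathcal H_{\mathcal I,s}(\mathbf A^\top\mathbf y)$, where $\mathcal H_{\mathcal I,s}$ sets all but the $s$ groups of largest norm to zero.

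**Theorem 3.2.** *Let $\varepsilon,\eta\in(0,1]$ and $m\ge C\varepsilon^{-4}(D+\log(1/\eta))$. With probability at least $1-\eta$, the estimate $\hat{\mathbf z}=\hat{\mathbf x}/\|\hat{\mathbf x}\|_2$ satisfies $\|\mathring{\mathbf x}-\hat{\mathbf z}\|_2\le\varepsilon$*

*(a) for all $\mathring{\mathbf x}\in\mathcal E_{\mathcal I,s}$ and all maximizers $\hat{\mathbf x}$ of Prob. $(\mathrm P_2)$, and*

*(b) for all $\mathring{\mathbf x}\in\Sigma_{\mathcal I,s}$ with $\hat{\mathbf x}=\mathcal H_{\mathcal I,s}(\mathbf A^\top\mathbf y)$.*

*Proof.* By Lem. 3.1 and 3.2(a), we have $\delta(\mathbf A,\mathcal K)\le\varepsilon^2/16$ with probability at least $1-\eta$. On this event, we claim that in both cases

$$\hat{\mathbf z}\in\mathcal K,\qquad\langle\mathbf y,\mathbf A\hat{\mathbf z}\rangle\ge\langle\mathbf y,\mathbf A\mathring{\mathbf x}\rangle=\|\mathbf A\mathring{\mathbf x}\|_1>0.$$

In case (a), optimality gives $\|\mathbf A\hat{\mathbf x}\|_1\ge\langle\mathbf y,\mathbf A\hat{\mathbf x}\rangle\ge\|\mathbf A\mathring{\mathbf x}\|_1$, so the claim follows from (1) and $\|\hat{\mathbf x}\|_2\le1$. In case (b), it holds because $\hat{\mathbf z}$ maximizes $\langle\mathbf A^\top\mathbf y,\cdot\rangle$ over $\Sigma_{\mathcal I,s}$. Consequently,

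$$\|\mathbf A(\mathring{\mathbf x}+\hat{\mathbf z})\|_1\ge\langle\mathbf y,\mathbf A(\mathring{\mathbf x}+\hat{\mathbf z})\rangle\ge2\|\mathbf A\mathring{\mathbf x}\|_1,$$

and Lem. 3.2(b) completes the proof. ☐

## 4. CONCLUSION

We have derived the three recovery guarantees of [1] from a single estimate for the $\ell_1$-distortion of a Gaussian matrix. Applied to the full measurement matrix, this estimate gives the two bounds of order $\varepsilon^{-4}$. Applied at constant distortion to a thinned matrix at each point of a net, it gives the main bound of order $\varepsilon^{-3}$, uniformly over all effectively group-sparse signals and without an external tessellation theorem.

## 5. REFERENCES

[1] N. Koep, A. Behboodi, and R. Mathar, "Performance analysis of one-bit group-sparse signal reconstruction," in *Proc. IEEE ICASSP*, 2019.

[2] Y. Plan and R. Vershynin, "One-bit compressed sensing by linear programming," *Communications on Pure and Applied Mathematics*, vol. 66, no. 8, pp. 1275–1297, 2013.

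[3] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750, 2026.

[4] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete & Computational Geometry*, vol. 51, no. 2, pp. 438–461, 2014.

[5] S. Foucart, "Flavors of compressive sensing," in *Approximation Theory XV: San Antonio 2016*, Springer, pp. 61–104.

[6] D. Bilyk and M. T. Lacey, "Random tessellations, restricted isometric embeddings, and one bit sensing," arXiv:1512.06697, 2015.

[7] S. Oymak and B. Recht, "Near-optimal bounds for binary embeddings of arbitrary sets," arXiv:1512.04433, 2015.

[8] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951, version of July 2026.

[9] I. Diakonikolas, D. M. Kane, and A. Stewart, "Learning geometric concepts with nasty noise," in *Proc. ACM STOC*, 2018; arXiv:1707.01242.

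[10] I. Diakonikolas, D. M. Kane, V. Kontonis, S. Liu, and N. Zarifis, "Efficient testable learning of halfspaces with adversarial label noise," arXiv:2303.05485, 2023.

[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces: Isoperimetry and Processes*, Springer, 1991.
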